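# QUADRATIC PROGRAMMING WITHOUT THE COMPLEMENTARITY RULE

Claude

*Autonomous unpublished manuscript*

## A Lower Bound for Exact, Stable Linear Formulations

The optimality conditions of a convex quadratic program are linear except in one respect: in each pair of complementary variables, one must vanish. This report asks what it costs to replace that requirement by further linear constraints and a linear objective.

Barankin and Dorfman (1958) located the optimum among the basic solutions of a linear system that contains the matrix $C$ of the quadratic form just once. Markowitz (1956), Wolfe (1959) and Dantzig (1961) reached it by pivoting. Dantzig emphasized how little a simplex code must be altered for the purpose, since it need only respect the complementary pairs. The limit of this development would be to alter nothing, and to compensate by writing the equations $w=Cu$ several times. We call each such block of equations a *copy* of $C$.

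We consider linear programs in which $C$ occurs only in $k$ copies. The objective and the other constraints are arbitrary and may be of any size, but they must serve for all real symmetric $n\times n$ matrices with eigenvalues in $[1,\kappa]$. We require that the program be *exact*, so that its optimum solves the quadratic program. We also require that it be *stable*, meaning that the constant in Hoffman's error bound for its optimal set stays bounded as $C$ varies. For quadratic programs with $x\ge0$ and the single equation $x_1=1$, we prove the following about exact, stable programs.

* If $\kappa\ge2000n$, at least $(n-3)/6$ copies are necessary.
* If $\kappa\ge2000$, at least a constant times $n/\log n$ copies are necessary.
* For every $\kappa$, $4n$ copies suffice.

Since $n$ copies display every entry of $C$, such a program needs nearly as many copies as it takes to read the whole matrix. We know of no earlier lower bound on the number of copies. The closest work is of four kinds.

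*Special Matrices:* One copy is enough when the off-diagonal entries are nonpositive; see Cottle and Veinott (1972). Mangasarian (1976, 1979) treats wider classes with objectives computed from the data.

*Enlarged Linear Programs:* Hempel, Goulart and Lygeros (2013) obtain any continuous piecewise affine function from a parametric linear program. Ben-Tal and Nemirovski (2001) give small approximate linear formulations of conic quadratic programs. The recent paper [17] derives small exact pairs of linear programs from efficient optimization algorithms. Our bound holds however many auxiliary variables and constraints are used.

*Matrix-Vector Products:* Nemirovsky and Yudin (1983) and Braverman et al. (2020) bound from below the number of products needed to minimize a quadratic. These bounds do not apply here, because one copy already solves a linear system. We do borrow the idea of changing $C$ on the orthogonal complement of the vectors in use.

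*Pivot Counts:* Disser and Mosis (2026) prove exponential lower bounds for particular rules in a related active-set method. Our bound concerns the formulation, whatever method then solves it.

## PRELIMINARIES:

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\langle\cdot,\cdot\rangle$ for the inner product of arrays, and $\|\cdot\|$ for the operator norm. Also $a^+=\max(a,0)$ and $a^-=(-a)^+$, componentwise. Let $n\ge2$, and let $\mathcal C$ be the set of real symmetric $n\times n$ matrices with eigenvalues in $[1,\kappa]$.

**PROBLEM:** *Given $C\in\mathcal C$, minimize $x^TCx$ subject to $x_1=1$, $x\ge0$.*

This is least-squares regression with nonnegative coefficients. It is a special case of Dantzig's problem, so a lower bound for it applies to his. The solution $x(C)$ is unique, and it is characterized by $y=Cx$ together with

$$x_1=1;\qquad x_j\ge0,\quad y_j\ge0,\quad x_jy_j=0\qquad(j=2,\dots,n).\tag{1}$$

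**Definition:** A *scheme with $k$ copies* consists of a polyhedron $P$ and a cost vector $c$, both independent of $C$. The coordinates of a point $\xi\in P$ include an $n$-vector $x$ and two $n\times k$ matrices $U,W$. The scheme assigns to $C$ the linear program

$$\text{minimize } c\cdot\xi\quad\text{subject to}\quad \xi\in P,\quad W=CU.\tag{2}$$

Let $v(C)$ be its value and $\Omega(C)$ its set of optimal solutions. The scheme is *exact* if, for every $C\in\mathcal C$, the set $\Omega(C)$ is nonempty and all its points have $x=x(C)$. It is *stable* if there is a number $K$ such that

$$\operatorname{dist}(\xi,\Omega(C))\le K\big(|W-CU|+(c\cdot\xi-v(C))^+\big)\qquad(\xi\in P,\ C\in\mathcal C).\tag{3}$$

For any single $C$ with $\Omega(C)$ nonempty, such a $K$ exists by the theorem of Hoffman (1952). Stability asks that one $K$ serve throughout the compact set $\mathcal C$. There is no restriction on its size, and the optimal $\xi$ need not be unique.

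A *multiplier* for $C$ is a matrix $\Lambda$ such that

$$c\cdot\xi+\langle\Lambda,W-CU\rangle\ge v(C)\qquad(\xi\in P).\tag{4}$$

**THEOREM 1:** *An exact, stable scheme has the following properties, for $C,C'\in\mathcal C$.*

*(a) $C$ has a multiplier with $|\Lambda|\le K|c|$.*

*(b) There are constants $\delta,K'>0$ such that $\xi\in\Omega(C)$ and $\|C'-C\|\le\delta$ imply $\operatorname{dist}(\xi,\Omega(C'))\le K'|(C'-C)U|$.*

*(c) If $\xi\in\Omega(C)$ and $C'U=CU$, then $\xi\in\Omega(C')$. If also $\xi$ is in the relative interior of $\Omega(C)$, then $\dim\Omega(C')=\dim\Omega(C)$.*

PROOF: (a) If $\xi\in P$ and $c\cdot\xi<v(C)$, then (3) gives $v(C)-c\cdot\xi\le K|c||W-CU|$. So the convex function $c\cdot\xi+K|c||W-CU|$ attains its minimum over $P$ on $\Omega(C)$. The subgradient condition at a point of $\Omega(C)$ supplies $\Lambda$.

(b) Let $\xi'$ be the point of $\Omega(C')$ nearest to $\xi$. Put $r=|\xi'-\xi|$ and $e=|(C'-C)U|$. Applying (4) at $\xi'$ gives $v(C)-v(C')\le K|c|(e+\delta r)$. Then (3) for $C'$ gives $r\le Ke+K^2|c|(e+\delta r)$. Choose $\delta$ with $K^2|c|\delta\le\frac12$.

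(c) Let $C_t=C+t(C'-C)$, $0\le t\le1$. Applying (b) in short steps shows that $\xi\in\Omega(C_t)$ for all $t$. Let $N_t$ be the cone of feasible directions of $\Omega(C_t)$ at $\xi$. Apply (b) to the points $\xi+\varepsilon d$. This shows, for $|s-t|$ below a fixed bound, that each $d\in N_t$ is within $|d|/2$ of $N_s$, and conversely.

Suppose $N_t$ is a subspace, as $N_0$ is, and let $\Pi$ be the orthogonal projection on it. No nonzero $d\in N_s$ has $\Pi d=0$. The convex cone $\Pi N_s$ comes within $\frac12$ of every unit vector of $N_t$, so it lies in no half-space of $N_t$ and therefore equals $N_t$. Given $d\in N_s$, choose $d'\in N_s$ with $\Pi d'=-\Pi d$. Then $d+d'=0$. Hence $N_s$ is a subspace of the same dimension as $N_t$. Finitely many steps lead to $t=1$. ∎

**Generic Pairs.** From here through Theorem 4, fix an exact, stable scheme with $k$ copies. Assume $\kappa\ge2000$ and put $\ell=\kappa/1000$.

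Adjoin free variables $y$ and one more copy, $y=Cx$. This preserves exactness. It also preserves stability, since $|y-Cx(C)|\le|y-Cx|+\kappa|x-x(C)|$. We now let $U$ and $W$ have $k+1$ columns, the first being $x$ and $y$ respectively.

A *pair* $(C,\xi)$ consists of a symmetric matrix with $\|C-2I\|<1/(20n)$ and a point $\xi\in\Omega(C)$. Its *pattern* is the partition of the indices into

$$B=\{j\ge2:x_j>0\},\qquad D=\{1\}\cup\{j\ge2:y_j>0\},\qquad L=\{j\ge2:x_j=y_j=0\}.$$

A pair is *generic* if all sufficiently close pairs with the same pattern have the same rank of $U$ and the same smallest face of $P$ containing $\xi$. Under a small change, the rank and the face can only grow. So every open neighborhood of a pair contains a generic pair with the same pattern: take one that maximizes the rank plus the dimension of the face. In a generic pair, $\xi$ is in the relative interior of $\Omega(C)$, because $\Omega(C)$ is an affine section of $P$ and its points near $\xi$ all lie in that face.

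Fix a pair. Let $V$ be the column space of $U$, and let $\mathcal T$ be the closed cone of feasible directions of $P$ at $\xi$. The parts of a direction $d$ are written $\dot x,\dot y,\dot U,\dot W$. Define

$$Jd=\dot W-C\dot U,\qquad \mathcal F=\{FU:F=F^T\},\qquad \mathcal M=\{d: Jd\in\mathcal F,\ \dot U(\ker U)\subseteq V\}.$$

We shall move pairs in the following way. Suppose that $(x+\varepsilon\dot x,\,y+\varepsilon\dot y)$ satisfies (1) for small $\varepsilon>0$. Let $F$ be symmetric with $Fx=\dot y-C\dot x$. Such an $F$ exists: since $|x|\ge1$, any vector $r$ is the image of $x$ under a multiple of a reflection, of norm at most $|r|$. The same fact corrects the second-order error and gives symmetric matrices

$$C_\varepsilon=C+\varepsilon F+O(\varepsilon^2),\qquad C_\varepsilon(x+\varepsilon\dot x)=y+\varepsilon\dot y.$$

By Theorem 1(b) there are pairs $(C_\varepsilon,\xi_\varepsilon)$ with $\xi_\varepsilon=\xi+O(\varepsilon)$. We call this family a *displacement* by $(\dot x,\dot y)$.

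Any limit point $d$ of $(\xi_\varepsilon-\xi)/\varepsilon$ lies in $\mathcal T$, has the prescribed parts $\dot x,\dot y$, and satisfies $Jd=FU$. If $\operatorname{rank}U_\varepsilon=\operatorname{rank}U$ for all small $\varepsilon$, then also $d\in\mathcal M$. Indeed the column spaces $V_\varepsilon$ then converge to $V$, and for $b\in\ker U$ the vector $\dot Ub$ is a limit of vectors $U_\varepsilon b/\varepsilon\in V_\varepsilon$.

For a matrix $X$ with first column $w$, put $s(X)=w_L-C_{LB}C_{BB}^{-1}w_B$. Define the subspaces

$$\mathcal F_0=\{X\in\mathcal F:s(X)=0\},$$

$$\mathcal L=\{d\in\mathcal M:\ \pm d\in\mathcal T,\ \operatorname{supp}\dot x\subseteq B,\ \operatorname{supp}\dot y\subseteq D\}.$$

By (4), every multiplier satisfies

$$c\cdot d+\langle\Lambda,Jd\rangle=0\qquad(d\in\mathcal L).\tag{5}$$

**THEOREM 2:** *Let the pair be generic.*

*(a) Let $E$ be symmetric, with $EU=0$, with zero columns on $B$, and with $C+E\in\mathcal C$. Then the map $J'd=Jd-E\dot U$ sends $\mathcal M$ into $\mathcal F$, and $\mathcal L$ onto $\mathcal F_0$.*

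*(b) The subspace $Y=V+\Lambda U^T(x^\perp)$ does not depend on the multiplier $\Lambda$, and $\dim Y\le2k+1$.*

*(c) If generic pairs converge to the given pair, then, along a subsequence, every vector of $Y$ is a limit of vectors from their subspaces $Y_j$.*

PROOF: (a) First take $E=0$. For $d\in\mathcal L$ the first column of $Jd$ is $\dot y-C\dot x$, and the conditions on the supports give $s(Jd)=0$. Conversely, let $FU\in\mathcal F_0$. Take $\dot x$ supported on $B$ with $\dot x_B=-C_{BB}^{-1}(Fx)_B$, and put $\dot y=Fx+C\dot x$. Then $\dot y$ vanishes on $B\cup L$, so the displacement with this $F$ preserves the pattern. By genericity it preserves the rank and the face. A limit direction therefore lies in $\mathcal L$ and has $Jd=FU$. Thus $J\mathcal L=\mathcal F_0$.

The same reasoning, applied to the pairs $(C,\xi+\varepsilon d)$, puts every direction $d$ of $\Omega(C)$ in $\mathcal L\cap\ker J$. Hence

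$$\dim\mathcal L\ge\dim\mathcal F_0+\dim\Omega(C).\tag{6}$$

Now let $E$ be general, and let $d\in\mathcal M$. Since $E$ annihilates $V$, the matrix $E\dot U$ vanishes on $\ker U$. Writing $U^\dagger$ for the pseudoinverse, we have

$$E\dot U=XU,\qquad\text{where } X=E\dot UU^\dagger.\tag{7}$$

Also $X^TU=0$, so $E\dot U=(X+X^T)U\in\mathcal F$. This proves $J'\mathcal M\subseteq\mathcal F$. For $d\in\mathcal L$ we have $E\dot x=0$, so $J'\mathcal L\subseteq\mathcal F_0$.

By Theorem 1(c), $\xi$ is optimal for $C+E$. If $d\in\mathcal L$ and $J'd=0$, then both points $\xi\pm\varepsilon d$ are feasible for $C+E$, and hence both are optimal. So the kernel of $J'$ on $\mathcal L$ has dimension at most $\dim\Omega(C+E)=\dim\Omega(C)$. Together with (6), this gives $J'\mathcal L=\mathcal F_0$.

(b) By (5) and (a), the difference $\Lambda-\Lambda'$ of two multipliers is orthogonal to $\mathcal F_0$. For $a\perp x$ and $b\perp V$, the matrix $(ab^T+ba^T)U=ba^TU$ has first column zero, so it lies in $\mathcal F_0$. Hence $b^T(\Lambda-\Lambda')U^Ta=0$, which says that $(\Lambda-\Lambda')U^Ta\in V$. For the dimension, note that $\dim V\le k+1$, and that the vectors of $U^T(x^\perp)\subseteq\mathbb R^{k+1}$ have first entry zero.

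(c) Take the bounded multipliers $\Lambda_j$ of Theorem 1(a), and a subsequence along which $\Lambda_j\to\Lambda$. Since $v(C_j)=c\cdot\xi_j\to v(C)$, the limit is a multiplier for $C$. By (b), any vector of $Y$ has the form $Ub+\Lambda U^Ta$ with $a\perp x$. It is the limit of $U_jb+\Lambda_jU_j^Ta_j$, where $a_j$ is the projection of $a$ on $x(C_j)^\perp$. ∎

**Forcing the Rank Upward.** The next theorem shows that two undecided indices force the scheme to use a new independent vector. If the scheme did not, eight nearby solutions would each have to be strictly better than the average of two of the others.

**THEOREM 3:** *Let the pair be generic, and let $T\subseteq L$ have two elements. Suppose that for every $i\in L$ there is a vector $p_i\perp Y$ such that $p_i-e_i$ is supported on $D$ and $|p_i|^2\le\ell$. Then arbitrarily near the given pair there are pairs with larger rank of $U$, whose pattern differs only in that the indices of $T$ have left $L$.*

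PROOF: Let $Z$ consist of the eight vectors $(\pm4,\pm1)$, $(\pm1,\pm4)$ on $T$, extended by zeros. For each $a\in Z$, displace the pair by

$$\dot x=a^+,\qquad\dot y=20a^-.$$

If the theorem is false, all eight displacements preserve the rank for small $\varepsilon$. Choose limit directions $d(a)\in\mathcal T\cap\mathcal M$.

For $a=(4\sigma,\tau)$, where $\sigma,\tau=\pm1$, let $a'=(\sigma,4)$ and $a''=(\sigma,-4)$. For the other four vectors, interchange the roles of the coordinates. Put

$$\Delta_a=\tfrac12d(a')+\tfrac12d(a'')-d(a),\qquad\text{so that}\qquad\sum_{a\in Z}\Delta_a=0.\tag{8}$$

Fix a multiplier $\Lambda$, put $\lambda=\Lambda U^Tx/|x|^2$, and define the linear function

$$\psi(d)=c\cdot d+\langle\Lambda,Jd\rangle-\sum_{i\in L}s(Jd)_i\,(\lambda\cdot p_i).$$

We shall show that $\psi(\Delta_a)>0$ for each $a$, contrary to (8).

Fix $a$. Write $\Delta=\Delta_a$, and let $h$ and $t$ be its parts $\dot x$ and $\dot y$. Both are supported on $T$. At the index where $|a_i|=4$, the pair $(h_i,t_i)$ is $(-3,0)$ or $(0,-60)$. At the other index it is $(1,40)$ or $(2,20)$. In every case

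$$h\ne0,\qquad t\cdot h=40,\qquad|h|^2\le13,\qquad\|t-2h\|_1\le98.$$

*A second matrix.* Change the entries of $h$ on $B$ to obtain $\tilde h$ with $(C\tilde h)_B=0$. This change minimizes the quadratic form, so $\tilde h^TC\tilde h\le h^TCh\le27$, and therefore $|\tilde h|\le4$. Put

$$s=s(J\Delta)=(t-C\tilde h)_L,\qquad g=\sum_{i\in L}s_ip_i.$$

Then $g\perp Y$, $g_B=0$ and $g_L=s$. We have $\|s\|_1\le98+4\sqrt n\,\|C-2I\|\le100$, so $|g|^2\le10^4\ell$. Also

$$g\cdot h=t\cdot h-\tilde h^TC\tilde h\ge13.$$

The matrix $E=gg^T/(g\cdot h)$ is thus positive semi-definite, with norm below $770\ell$. So $C+E$ is interior to $\mathcal C$, and Theorem 2(a) applies. Since $Eh=g$, we have $s(J'\Delta)=s-g_L=0$. Hence there is an $l\in\mathcal L$ with

$$J'(\Delta+l)=0.\tag{9}$$

*The direction $\Delta+l$ has positive cost.* Suppose that $c\cdot(\Delta+l)\le0$. Consider the sequence of pairs $(C_\varepsilon,\xi_\varepsilon)$ that defines $d(a)$. Let $\Pi_\varepsilon$ be the projection on $V_\varepsilon^\perp$, and put

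$$C'_\varepsilon=C_\varepsilon+\Pi_\varepsilon E\Pi_\varepsilon.$$

These matrices tend to $C+E$, so they eventually lie in $\mathcal C$. They agree with $C_\varepsilon$ on $V_\varepsilon$. By Theorem 1(c), $\xi_\varepsilon\in\Omega(C'_\varepsilon)$.

The point $\xi+\varepsilon\big(\tfrac12d(a')+\tfrac12d(a'')+l\big)$ lies in $P$ for small $\varepsilon$. It differs from $\xi_\varepsilon$ by $\varepsilon(\Delta+l)+o(\varepsilon)$. By (9) it violates the copies of $C'_\varepsilon$ by $o(\varepsilon)$, and by supposition its cost is at most $v(C'_\varepsilon)+o(\varepsilon)$. Stability and exactness place its $x$-part within $o(\varepsilon)$ of that of $\xi_\varepsilon$. But on $T$ these parts differ by $\varepsilon h+o(\varepsilon)$. This contradiction proves that $c\cdot(\Delta+l)>0$.

*That cost equals $\psi(\Delta)$.* Let $\dot U$ be the $U$-part of $\Delta+l\in\mathcal M$, and take $X$ from (7). By (9), $J(\Delta+l)=E\dot U=XU$. Comparing first columns gives $Xx=Eh=g$. The range of $X$ is orthogonal to $Y$, whereas $\Lambda U^T$ maps $x^\perp$ into $Y$. Therefore

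$$\langle\Lambda,J(\Delta+l)\rangle=\langle\Lambda U^T,X\rangle=\frac{(\Lambda U^Tx)\cdot(Xx)}{|x|^2}=\lambda\cdot g.$$

Using (5) for $l$, we conclude that

$$\psi(\Delta)=c\cdot(\Delta+l)+\langle\Lambda,J(\Delta+l)\rangle-\lambda\cdot g=c\cdot(\Delta+l)>0.\qquad∎$$

## THE ADVERSARY ALGORITHM:

To use Theorem 3 repeatedly, we must obtain the vectors $p_i$ without spending too many indices on $D$. We keep account by a determinant, a device familiar from row sampling; see Cohen, Musco and Pachocki (2016).

The algorithm maintains a generic pair and a matrix $G$ whose columns lie in $Y$. Let $G_i$ denote row $i$ of $G$, let $G_D$ denote the rows in $D$, and let $\nu$ count the executions of Step 2. We require

$$G_{ij}^2<2\quad(i\in D\cup L),\qquad\det(G_D^TG_D)>\tfrac12\ell^{\nu}.\tag{10}$$

Start at a generic pair with the pattern of $2I$, so that $D=\{1\}$, $L=\{2,\dots,n\}$ and $x=e_1$. Take $G=e_1$. While $|L|\ge2$, perform the first of the following steps that applies.

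**STEP 1.** Suppose that the restriction of some $g\in Y$ to $D\cup L$ is not a combination of the restricted columns of $G$. Subtract a combination of columns to make $G_D^Tg_D=0$. Scale $g$ so that its largest absolute entry on $D\cup L$ is $1$, attained at $i$. Append $g$ to $G$. If $i\in L$, move $i$ to $D$.

**STEP 2.** Suppose that $1+G_i(G_D^TG_D)^{-1}G_i^T>\ell$ for some $i\in L$. Move $i$ to $D$.

**STEP 3.** Otherwise apply Theorem 3 to any two indices of $L$.

To move $i$ to $D$, displace the pair by $(0,e_i)$. In each step the new pair can be taken generic and arbitrarily close to the old one. The rank then does not fall, and in Step 3 it rises. By Theorem 2(c) we may replace the columns of $G$ by arbitrarily close vectors of the new $Y$, which preserves strict inequalities.

**THEOREM 4:** *For $\kappa\ge2000$, every exact, stable scheme with $k$ copies satisfies*

$$(2k+1)\left(2+\frac{\log2n}{\log(\kappa/1000)}\right)>n-1.$$

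*In particular, $k\ge(n-3)/6$ if $\kappa\ge2000n$.*

PROOF: We first check the steps. The bound on the entries in (10) persists because $D\cup L$ never grows. Adding a row $i$ to $G_D$ multiplies the determinant by the quantity tested in Step 2, which is at least $1$. So Steps 2 and 3 preserve (10).

In Step 1, if $i\in D$, the determinant is multiplied by $|g_D|^2\ge1$. If $i\in L$, the new Gram matrix differs from that of
$$\begin{bmatrix}G_D&0\\G_i&g_i\end{bmatrix}$$
only by the addition of $|g_D|^2$ to its last diagonal entry. Since $g_i=\pm1$, the Gram determinant of the displayed matrix is the old determinant. So Step 1 also preserves (10).

In Step 3, let $p_i$ equal $e_i$ outside $D$ and equal $-G_D(G_D^TG_D)^{-1}G_i^T$ on $D$. Then $G^Tp_i=0$. Since Step 1 does not apply, $p_i\perp Y$. Since Step 2 does not apply,
$$|p_i|^2=1+G_i(G_D^TG_D)^{-1}G_i^T\le\ell.$$
Thus the hypotheses of Theorem 3 hold.

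Now count. The columns of $G$ are independent vectors of $Y$, so there are at most $2k+1$ of them, and Step 1 occurs at most $2k$ times. The rank of $U$ lies between $1$ and $k+1$, so Step 3 occurs at most $k$ times. Hadamard's inequality and (10) give $\frac12\ell^\nu<(2n)^{2k+1}$. Since $\ell\ge2$, it follows that

$$\nu<1+(2k+1)\theta,\qquad\text{where }\theta=\log(2n)/\log\ell.$$

The algorithm therefore stops, and by then at least $n-2$ indices have left $L$. Steps 1, 2 and 3 remove at most one, one and two indices. Hence
$$n-2\le2k+\nu+2k<4k+1+(2k+1)\theta,$$
which is the stated inequality. If $\kappa\ge2000n$, then $\theta\le1$, so $n-1<6k+3$ and $6k\ge n-3$. ∎

## A SCHEME WITH 4n COPIES:

We now show that exact, stable schemes exist and that the linear bound has the right order. We may assume that $\kappa$ is an integer. Put $H=n\kappa$. Let $M$ be $C$ without its first row and column, and let $q$ be the first column of $C$ without its first entry. By (1), $x(C)=(1,z_*^+)$, where $z_*$ is the unique zero of

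$$R(z)=Mz^+-z^-+q.$$

Suppose $u\cdot w\le0$. Then $|u|$ and $|w|$ are at most $|u-w|$. Also $|u|^2\le u\cdot(Mu-w)$, so $|u|\le|Mu-w|$. From the identity $Mu-w=(u-w)+(M-I)u$, it follows that $|Mu-w|$ and $|u-w|$ are within a factor $\kappa$ of each other. Hence

$$\|u\|_\infty,\ \|w\|_\infty,\ \|u-w\|_\infty\le H\|Mu-w\|_\infty\qquad(u\cdot w\le0).\tag{11}$$

Taking $u=z^+-z_*^+$ and $w=z^--z_*^-$, we also obtain

$$H^{-1}\|z-z_*\|_\infty\le\|R(z)\|_\infty\le H\|z-z_*\|_\infty.\tag{12}$$

**Definition:** A *computation* is a fixed sequence of operations of four kinds.

(i) Form a fixed affine function of earlier quantities.

(ii) Form the positive part of an earlier quantity.

(iii) Multiply an earlier vector by $C$.

(iv) Given earlier vectors $g,\alpha,\beta$, find $u,w$ with $Mu-w=g$, $|u_i|\le\alpha_i$ and $|w_i|\le\beta_i$ for all $i$.

In (iv) we require, for every $C\in\mathcal C$, that a solution exist and that $\alpha_i\beta_i=0$ for all $i$. The solution is then unique by (11). Operations (i) and (ii) yield maxima, minima and medians, and also the truncation $[z]_b$ of the entries of $z$ to $[-b,b]$.

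**THEOREM 5:** *The quantities produced by a computation form the unique optimum of a stable scheme, with one copy for each operation of kind (iii) or (iv).*

PROOF: Introduce a variable for each quantity. Write operations (i), (iii) and (iv) as linear constraints. The copy for (iv) is applied to $(0,u)$, and the first entry of the product is left free. If operation $j$ is $a_j=b^+$, impose $a_j\ge0$ and $a_j\ge b$. Following a standard device, give $a_j$ the cost $\omega^j$, with $\omega$ small.

Take a point of $P$ that violates the copies by $e$. Let $\delta_j$ be its largest deviation from the true values among the first $j$ operations, with $\delta_0=0$. Let $\sigma_j=a_j-b^+\ge0$ for kind (ii), and $\sigma_j=0$ otherwise. There is a constant $\Gamma\ge1$, independent of $C$, such that

$$\delta_j\le\Gamma(\delta_{j-1}+e)+\sigma_j.$$

This is immediate except for (iv). There, let $S$ be the set of indices whose true $\beta_i$ is zero. The deviations of $w$ on $S$ and of $u$ off $S$ are at most $\delta_{j-1}$. The remaining deviations of $u$ and $w$ have disjoint supports, so (11) bounds them by $H(H+2)(\delta_{j-1}+e)$.

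Each $a_j$ exceeds its true value by at least $\sigma_j-\delta_{j-1}$. With $\omega=1/(4\Gamma)$, the cost of our point therefore exceeds that of the true values by at least

$$\sum_j\omega^j\big(\delta_j-(\Gamma+1)\delta_{j-1}-\Gamma e\big)\ \ge\ \tfrac12\sum_j\omega^j\delta_j-\tfrac13e.$$

This gives optimality, uniqueness and (3). ∎

**Refining an Approximate Solution.** The next proof adapts the extraction of binary digits and the use of medians from Fearnley, Goldberg, Hollender and Savani [8, Appendix E]. It also uses the theorem of Kozlov, Tarasov and Khachiyan (1979) that convex quadratic programs with rational data can be solved exactly in polynomial time. Put $\eta=1/(48H^3)$.

**THEOREM 6:** *Suppose the entries of $C$, a vector $z$, and $r=R(z)$ are given, with $s=\|r\|_\infty\le6H^5$. A fixed sequence of operations (i) and (ii), of length polynomial in $n$ and $\log\kappa$, produces $z'$ with $\|z'-z_*\|_\infty\le\eta s$.*

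PROOF: First let $s>0$, and put $\hat z=[z]_{Hs}$. By (12), $\|z_*-z\|_\infty\le Hs$. So adding $z_*-z$ changes the positive and negative parts of $\hat z$ exactly as it changes those of $z$. It follows that $(\hat z+z_*-z)/s$ is the zero of $R$ when $q$ is replaced by $(r-M\hat z^++\hat z^-)/s$.

This auxiliary problem is determined by the numbers $M_{ij}/\kappa$ for $i\le j$, $\hat z_i/(Hs)$ and $r_i/s$. They lie in $[-1,1]$; say there are $N$ of them. Suppose they are known within $2^{3-p}$, for a sufficiently large $p=O(\log H)$. The rounded matrix then has eigenvalues at least $\frac12$, so the solution of the rounded problem is bounded by a polynomial in $H$. Its residual in the unrounded problem is $2^{-p}H^{O(1)}$, and by (12) so is its error. Thus a Boolean circuit of polynomial size obtains $(z_*-z)/s$ within $\eta$ from the rounded numbers.

Each of the $N$ numbers $a$ is available as $\tau a$, with $\tau=s$ or $\tau=6H^5$. For each shift $j=0,\dots,2N$, put

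$$b=\frac{a+1}4+\frac{j\,2^{-p}}{2N+1},\qquad\Theta=(4N+2)2^p.$$

Compute $\tau\beta=\min\{\tau,\ \Theta(\tau b-\tau/2)^+\}$, replace $\tau b$ by $2\tau b-\tau\beta$, and repeat. The successive $\beta$ are the first $p$ binary digits of $b$, unless $b$ is at distance less than $1/\Theta$ from a multiple of $2^{-p}$. For each number this exception occurs for at most one shift. So at least $N+1$ shifts give correct digits for all the numbers.

For each shift, convert the digits to the scale $s$ by forming $\min(s,\tau\beta)$. Evaluate the circuit, using minima for conjunction and subtraction from $s$ for negation. A linear combination of $s$ and the output digits gives, for each correct shift, $z_*-z$ within $\eta s$. The coordinatewise median over all shifts is equally accurate. Add it to $z$.

If $s=0$, all the converted digits and outputs are zero, and $z'=z=z_*$. ∎

**The Computation.** Obtain the entries of $C$ by multiplying the $n$ unit vectors. Set $z=0$ and $\rho=H^2$, so that $\|z-z_*\|_\infty\le\rho$ by (12). Perform the following round $n$ times, and output $x=(1,z^+)$.

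**STEP 1.** Put $t_i=z_i-2\rho$, $\mu=\min_i|t_i|$ and $\tilde z=t^+-z^-$. Compute $g=-[R(\tilde z)]_{6H\mu}$.

**STEP 2.** Perform (iv) with $\alpha=6H^2t^+$ and $\beta=6H^2t^-$. Put $\bar z=\tilde z+u-w$.

**STEP 3.** Compute $R(\bar z)$ and $s=\|R(\bar z)\|_\infty$. Apply Theorem 6 to $\bar z$ to obtain the new $z$, and set $\rho=\eta s$.

The rounds identify the positive variables one at a time, in the manner of Tardos (1986) and of Granot and Skorin-Kapov (1990).

**THEOREM 7:** *For every $n$ and $\kappa$, the Problem has an exact, stable scheme with $4n$ copies. Its remaining data have size polynomial in $n$ and $\log\kappa$.*

PROOF: Step 2 is permissible. If $\mu=0$, then $g=0$ and we take $u=w=0$. Otherwise let $S=\{i:t_i>0\}$, and seek $u$ supported on $S$ and $w$ supported off $S$. By (11) this square system is nonsingular, and the entries of its solution are at most $6H^2\mu$ in absolute value.

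Suppose $\|z-z_*\|_\infty\le\rho\le H^2$ at the start of a round. Then $\|\tilde z-z_*\|_\infty\le3\rho$, so $\|g\|_\infty\le\|R(\tilde z)\|_\infty\le3H\rho$. By (11) and (12), $s\le6H^3\rho$. Thus Theorem 6 applies, and the new $z$ is within the new $\rho$ of $z_*$. If $\rho=0$, it remains zero.

Let $\rho>0$, and let $\gamma$ be the largest entry of $z_*^+$ that is below $4\rho$, or zero if there is none. We claim that $s\le12H^3\gamma$. This is clear if $\gamma>\rho/2$.

Otherwise every entry of $z_*$ is at least $4\rho$ or at most $\rho/2$. Then $S$ consists of the indices of the first kind, $\mu\ge\rho/2$, and the truncation in Step 1 has no effect. So $\bar x=t^++u$ and $\bar y=z^-+w$ satisfy $M\bar x-\bar y+q=0$. Write $z_*^+=x'+x''$, with $x'$ supported on $S$ and $x''$ off $S$. Then

$$M(\bar x-x')-(\bar y-z_*^-)=Mx'',\qquad\|x''\|_\infty=\gamma.$$

The two bracketed vectors have disjoint supports. Since $\bar z=\bar x-\bar y$, (11) gives $\|\bar z-z_*\|_\infty\le H^2\gamma+\gamma$. Hence $s\le2H^3\gamma$, which proves the claim.

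The new $\rho$ is therefore at most $\gamma/4$, which is less than the old $\rho$. So the number of positive entries of $z_*$ below $4\rho$ falls in every round until it is zero, and one further round gives $\rho=0$. As $z_*$ has $n-1$ entries, $z=z_*$ after $n$ rounds.

Each round uses three copies, and $n$ were used at the start. Theorem 5 now gives the scheme. There are polynomially many operations, and their coefficients and the costs $\omega^j$ have polynomial length. ∎

## CONCLUSION:

With the complementarity rule, one copy of $C$ is enough. Without it, the least number of copies in an exact, stable scheme for our Problem lies between $(n-3)/6$ and $4n$ when $\kappa\ge2000n$. The growth with $n$ is due to exactness. About $\kappa\log(\kappa/\varepsilon)$ projected gradient steps find $x(C)$ within $\varepsilon$, and Theorem 5 turns them into a stable scheme with that many copies, whatever the value of $n$.

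The lower bound does not cover programs whose other coefficients are computed from $C$, and we have not settled whether it holds without stability. For fixed $\kappa\ge2000$, a factor of order $\log n$ remains between Theorems 4 and 7.
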